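# Order Constraints Make Optimal Transport Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order constraints require $k$ chosen entries of a transport plan to be its $k$ largest, in a prescribed order. They were proposed as an inexpensive way of adding structure to optimal transport. We prove that they are universal: every rational polytope is affinely isomorphic, integer points included, to the set of square plans with given marginals whose diagonal holds the largest entries in decreasing order. Deciding feasibility, or approximating the optimal cost within a fixed constant, is as hard as exact linear programming. Universality sets in at a sharp threshold on the marginals, below which every instance is feasible. We also bound how well approximate plans can be rounded, and show that the ADMM proposed for the problem needs $2^{\Theta(k)}$ iterations in the worst case, up to polynomial factors.

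## 1. Introduction

Fast algorithms for optimal transport (OT) rely on two properties of the transport polytope. It is never empty, and a nonnegative matrix with nearly correct marginals is close to an exact plan (Altschuler et al., 2017). Together these turn an iterative method with small residuals into an approximation algorithm.

Lim, Wynter & Lim (2022) introduced order constraints (OC) to make transport plans more explainable. They gave a sufficient condition for feasibility and an ADMM with an iteration estimate of $O(\|D\|_\infty/\delta)$ for costs $D$ and error $\delta$. They also noted that no rounding method was available. This leaves open whether OT with OC retains the two properties above.

We show that it retains them on one side of a sharp threshold, and that on the other side it contains all of linear programming. The mechanism is visible in a $5\times5$ table. Take row sums $(3,5,3,5,1)$ and column sums $(4,2,4,2,5)$, and ask for the five largest entries to lie on the diagonal in decreasing order. The solutions are exactly

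$$
\begin{pmatrix}
1+y&0&1-y&0&1\\
1&1+y&1&1-y&1\\
1-y&0&1+y&0&1\\
1&1-y&1&1+y&1\\
0&0&0&0&1
\end{pmatrix},\qquad 0\le y\le1 .
$$

The marginals freeze most cells and make separate parts of the table share the variable $y$. Larger tables can impose arbitrary linear equations on such variables.

We make four contributions: (1) we prove that every rational polytope is a feasible set of OT with OC, using neither costs nor forbidden cells; (2) we find the exact threshold at which guaranteed feasibility gives way to universality; (3) we give a rounding method below the threshold, and above it we prove hardness of approximation and exponential lower bounds for rounding and for ADMM; and (4) for all marginals, we prove a sharp square-root rounding bound when the ranked entries are already correct.

After discussing related work, we present contributions (1) and (2) in Section 2, contribution (3) in Section 3, and contribution (4) in Section 4. The longer proofs are in the Appendix.

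**Related Work.** Unconstrained OT can be approximated in $O(\|D\|_\infty\log n/\delta)$ parallelizable iterations (Jambulapati & Tian, 2023), and solved in almost-linear time for polynomially bounded integer data (Chen et al., 2022). Scaling methods for linear side constraints appear in Tang et al. (2024) and Langbridge et al. (2026).

The closest result to ours is that of De Loera & Onn (2006): every rational polytope is a three-way transportation polytope. Our tables have two indices, and the only input is a pair of vectors. Itai (1978) and Ding et al. (2022) reduce linear programs to flows in which specified arcs carry equal amounts. In our setting both the network and the equalities have to be forced by the marginals. Our preliminary reduction by binary expansion and rescaling follows these works and Průša & Werner (2015).

That extreme marginals force a staircase pattern goes back to Ryser (1957), and is used for hardness by Chrobak & Dürr (2001). Our feasibility criterion is in the spirit of the degree-sequence criterion of Zverovich & Zverovich (1992). Theorem 3.2(ii) uses the proximity argument of Cook et al. (1986), and Section 4 builds on the layering argument of Even & Tarjan (1975).

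## 2. Universality of Order Constraints

**Notation.** Let $[n]=\{1,\dots,n\}$, $(x)_+=\max(x,0)$ and $a(I)=\sum_{i\in I}a_i$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_F$ is the Frobenius norm. The *size* of an integer system $Ay=c$ is the number of variables and equations, plus $\sum_x\lceil\log_2(1+|x|)\rceil$ over the entries $x$ of $A$ and $c$.

**OT with Order Constraints.** For nonnegative $a\in\mathbb R^m$ and $b\in\mathbb R^n$ with equal sums, let $U(a,b)$ be the set of nonnegative matrices with these row and column sums. As in the feasibility results and the search procedure of Lim et al., the $k$ *ranked* cells lie in distinct rows and columns. After relabeling, they define the convex cone

$$
O_k=\{\Pi\in\mathbb R_+^{m\times n}:\ \Pi_{11}\ge\dots\ge\Pi_{kk}\ge\Pi_{ij}\ \text{ for every unranked cell } ij\}.
$$

The problem is

$$
f^*=\min_{\Pi\in Q_k(a,b)} f(\Pi),\qquad f(\Pi)=\langle D,\Pi\rangle,\qquad Q_k(a,b)=U(a,b)\cap O_k. \tag{1}
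$$

We write $Q(a,b)$ when $m=n=k$. Statements about costs and rounding refer to marginals scaled to total mass one.

**The Feasible Sets.** After an integer translation and the addition of slack variables, every rational polytope has the form used below.

**Theorem 2.1 (Universality).** *Let $P=\{y\in\mathbb R^d_+:Ay=c\}$ be bounded, with integer data of size $N$. In polynomial time one can compute $n=O(N)$, positive vectors $a,b\in\mathbb Z^n$, and an affine bijection from $P$ onto $Q(a,b)$ that is also a bijection on integer points. Its inverse reads off $d$ diagonal entries and subtracts constants.*

**Corollary 2.2.**

*(i) Solvability of any system $Ay=c$, $y\ge0$ of size $N$ reduces, in time $N\log^{O(1)}N$, to deciding whether $Q(a,b)\neq\emptyset$, where $n=O(N)$ and $a,b\in[2n]^n$. The latter problem is P-complete.*

*(ii) For $a,b\in[2n]^n$, deciding whether $Q(a,b)$ has an integer point is NP-complete, and counting its integer points is #P-complete.*

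*(iii) Every rational polytope is affinely isomorphic to a face of some $Q_k(a,b)$ with uniform marginals.*

Both statements are proved in the Appendix.

**The Feasibility Threshold.** For marginals of total mass one that are positive on the ranked rows and columns, define

$$
\mu=\min_{i\le k}\min(a_i,b_i),\qquad
\kappa=\frac{\|a\|_\infty\|b\|_\infty}{\mu},\qquad
R=\frac{\max(\|a\|_\infty,\|b\|_\infty)}{\mu}\ge1 .
$$

Other marginals are normalized first. The parameter $\kappa$ compares the largest entry of the product plan $ab^T$ with the obvious upper bound on $\Pi_{kk}$.

**Theorem 2.3 (Threshold).**

*(i) If $\kappa\le 1/2$, then $Q_k(a,b)\ne\emptyset$.*

*(ii) For every fixed $\kappa_0>1/2$, Theorem 2.1 holds with $\kappa\le\kappa_0$ and $n=O(N^2)$. The completeness statements of Corollary 2.2 also hold under this restriction.*

*Proof of (i).* We use the circulation theorem of Hoffman (1960). Let $\alpha,\beta$ have common sum $M$, and let $\underline Y\le\overline Y$. A matrix with marginals $\alpha,\beta$ and $\underline Y\le Y\le\overline Y$ exists if and only if

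$$
\alpha(I)+\beta(J)-M\le \overline Y(I\times J)-\underline Y(I^c\times J^c)\quad\text{for all } I\subseteq[m],\ J\subseteq[n]. \tag{2}
$$

Take $\overline Y=2\mu/3$ everywhere. Take $\underline Y=2\mu/3$ on the ranked cells and $0$ elsewhere. Every matrix between these bounds lies in $O_k$. With $u=a(I)$ and $v=b(J)$, the slack in (2) is

$$
\Gamma(I,J)=\tfrac{2\mu}{3}\big(|I||J|-|[k]\setminus(I\cup J)|\big)-(u+v-1).
$$

By symmetry assume $u\ge v$. We have $\kappa\mu|I||J|\ge uv$ and $\mu\,|[k]\setminus I|\le1-u$. Therefore

$$
\Gamma(I,J)\ge(1-2\kappa)\tfrac{2\mu}{3}|I||J|+\tfrac13(4uv-u-3v+1).
$$

The last bracket is affine in $v\in[0,u]$. Evaluating it at the two endpoints gives

$$
\Gamma(I,J)\ge(1-2\kappa)\tfrac{2\mu}{3}|I||J|+\tfrac13\min\{1-u,\ (1-2u)^2\}\ge0. \tag{3}
$$

This proves (i). ∎

Part (ii) is proved in the Appendix. Uniform marginals have $\kappa=1/\min(m,n)$, so for $m,n\ge2$ they are feasible for every $k$. This removes the restriction on $k$ in Corollary 2.2 of Lim et al.

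## 3. Approximating OT with Order Constraints

The difficulty remains when a feasible plan is known and only a coarse estimate of the cost is wanted.

**Theorem 3.1 (Hardness of approximation).** *From a system $Ay=c$, $y\ge0$ of size $N$, one can compute in logarithmic space an instance of (1) together with a feasible plan. The instance has $m=n=k=O(N)$, costs in $\{0,1\}$, and marginals proportional to vectors in $[2n]^n$. It satisfies*

$$
f^*=0\ \text{ if the system is solvable},\qquad f^*\ge 1/25\ \text{ otherwise}.
$$

*For fixed $\kappa_0>1/2$, the same holds with $\kappa\le\kappa_0$, $n=O(N^2)$, and a positive constant depending on $\kappa_0$ in place of $1/25$.*

The proof is in the Appendix. Unless $\mathrm P=\mathrm{NC}$, no algorithm of polynomial work and polylogarithmic depth approximates (1) within $\|D\|_\infty/100$. Unconstrained OT has such algorithms.

**Rounding.** Assume from now on that $Q_k(a,b)\ne\emptyset$, and let

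$$
\operatorname{err}(X)=\|X\mathbf 1-a\|_1+\|X^T\mathbf 1-b\|_1 .
$$

The *rounding constant* $H=H(a,b)$ is the least number such that every $X\in O_k$ is within $\ell_1$ distance $H\operatorname{err}(X)$ of $Q_k(a,b)$. Without order constraints the corresponding constant is at most $2$ (Altschuler et al., 2017).

**Theorem 3.2 (Rounding).**

*(i) Let $\kappa<1/2$. If $X\in O_k$ satisfies $X_{ii}\le\min(a_i,b_i)$ for $i\le k$, then one maximum-flow computation gives $\Pi\in Q_k(a,b)$ with*

$$
\|\Pi-X\|_1\le\frac{26R}{1-2\kappa}\operatorname{err}(X).
$$

*Moreover, $H=O\big(mn\max(m,n)/(1-2\kappa)\big)$.*

*(ii) For all marginals, $H\le2^{k+1}(mn)^2$.*

*(iii) For every $L$ there are $m=n=k=O(L)$, costs in $\{0,1\}$, and two feasible pairs of marginals with*

$$
\|a-a'\|_1+\|b-b'\|_1\le2^{-L},\qquad f^*(a,b)\ge1/25,\qquad f^*(a',b')=0 .
$$

*In particular $H(a,b)\ge2^L/25$. For fixed $\kappa_0>1/2$, the same holds with $\kappa\le\kappa_0$, $n=O(L^2)$, and a positive constant in place of $1/25$.*

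*Proof of (i).* Put $\varepsilon=\operatorname{err}(X)$. Scale down the unranked entries of each overfull row until it is no longer overfull, and then do the same for columns. The hypothesis makes this possible. The result $X'$ lies in $O_k$ and satisfies $\|X-X'\|_1\le\varepsilon$.

The row and column deficits $r,s\ge0$ of $X'$ have a common sum $\xi$. It is at most the total row deficit of $X$ plus the total column excess of $X$, so $\xi\le\varepsilon$. If $\xi=0$ we are done. Otherwise set

$$
\theta=\min\{1,\ 12R\xi/(1-2\kappa)\}.
$$

We seek $Y$ with marginals $\theta a+(1-\theta)r$ and $\theta b+(1-\theta)s$, lying between $\theta\underline Y$ and $\theta\overline Y$ from the previous proof. Condition (2) becomes

$$
(1-\theta)\big(r(I)+s(J)-\xi\big)\le\theta\,\Gamma(I,J).
$$

The left side is nonpositive if $\theta=1$, or if $I$ or $J$ is empty. Otherwise it is at most $\xi$, and we use (3), again assuming $u\ge v$. If $u\le1/4$, then $\Gamma\ge1/12$. If $u>1/4$, then $\mu|I|\ge1/(4R)$, so $\Gamma\ge(1-2\kappa)/(6R)$. In both cases $\theta\Gamma\ge\xi$, and $Y$ exists.

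Now $\Pi=(1-\theta)X'+Y$ belongs to $Q_k(a,b)$, and $\|\Pi-X\|_1\le\varepsilon+\xi+2\theta$. This gives the first bound.

For a general $X\in O_k$, first replace every entry $x$ by $(x-\varepsilon)_+$. This stays in $O_k$, establishes the hypothesis, and moves $X$ by at most $mn\varepsilon$. The bound on $H$ follows because $R=\kappa/\min(\|a\|_\infty,\|b\|_\infty)\le\max(m,n)$. ∎

Parts (ii) and (iii) are proved in the Appendix. The extra inequalities in (i) hold for every feasible plan, so a solver may impose them. For uniform marginals with $m=n\ge3$, the factor in (i) is then at most $78$, for every $k$.

**Convergence Analysis.** Let $P_1$ be the Euclidean projection onto the affine space $\mathcal C_1$ of real matrices with marginals $a,b$. Let $P_2$ be the projection onto $O_k$. The ADMM of Lim et al., with penalty $\rho>0$, the usual dual update, and $Z_0=M_0=0$, is

$$
X_{t+1}=P_1(Z_t-M_t-D/\rho),\quad Z_{t+1}=P_2(X_{t+1}+M_t),\quad M_{t+1}=M_t+X_{t+1}-Z_{t+1}.
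$$

Write $\bar X_t,\bar Z_t$ for the averages of the first $t$ iterates. Let $Y^*$ maximize the dual function

$$
d(Y)=\inf_{X\in\mathcal C_1,\,Z\in O_k}\ \langle D+Y,X\rangle-\langle Y,Z\rangle .
$$

If $\rho\ge2\|Y^*\|_F$, then (Beck, 2017, Thm. 15.4; Lim et al., 2022, Thm. 3.3)

$$
f(\bar X_t)-f^*\le\rho/t,\qquad\|\bar X_t-\bar Z_t\|_F\le2/t. \tag{4}
$$

The estimate $O(\|D\|_\infty/\delta)$ of Lim et al. concerns the one-sided error in (4), and treats $\|Y^*\|_F/\|D\|_\infty$ as a constant. The next two propositions describe the two-sided error.

**Proposition 3.3.** *For $D\neq0$ and $\rho=2(2H+1)\sqrt{mn}\,\|D\|_\infty$, the average $\bar X_t$ is within $\ell_1$ distance $O(H\sqrt{mn}/t)$ of $Q_k(a,b)$, and*

$$
|f(\bar X_t)-f^*|=O\big(H\sqrt{mn}\,\|D\|_\infty/t\big).
$$

*Proof.* By the definition of $H$, the minimum of $f+H\|D\|_\infty\operatorname{err}$ over $O_k$ equals $f^*$. Linear programming duality gives multipliers $\alpha,\beta$ for the marginals, bounded entrywise by $H\|D\|_\infty$, such that $Y^*_{ij}=\alpha_i+\beta_j-D_{ij}$ maximizes $d$. So (4) applies, and $\operatorname{err}(\bar Z_t)\le4\sqrt{mn}/t$. Rounding $\bar Z_t$ gives the distance bound, which also bounds $f^*-f(\bar X_t)$. ∎

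**Proposition 3.4.** *Run ADMM on the two instances of Theorem 3.2(iii) with any common penalty $\rho>0$. For every $1\le t\le2^L/(50n)$, at least one run has $|f(X_t)-f^*|\ge1/100$. The same holds for $Z_t$, $\bar X_t$ and $\bar Z_t$.*

*Proof.* Put $V_t=Z_t+M_t$, and let $F_i=2P_i-\mathrm{Id}$, which is nonexpansive. Then $Z_t=P_2V_t$, $X_{t+1}=P_1(F_2V_t-D/\rho)$, and

$$
V_{t+1}=\tfrac12\big[V_t+F_1(F_2V_t-D/\rho)-D/\rho\big].
$$

This is the usual Douglas–Rachford form, and the update of $V_t$ is nonexpansive. Changing the marginals adds to $P_1$ the constant matrix

$$
E=\big((a'-a)\mathbf 1^T+\mathbf 1(b'-b)^T\big)/n,\qquad\|E\|_F\le2^{-L}.
$$

By induction, each of $V_t,Z_t,X_t$ differs between the runs by at most $t2^{-L}$ in Frobenius norm, and so do the averages. As $\|D\|_F\le n$, their costs differ by at most $1/50$. The optimal costs differ by at least $1/25$. ∎

At accuracy $\|D\|_\infty/200$, the worst-case iteration count is therefore $2^{\Theta(k)}$, up to factors polynomial in $m$ and $n$. On instances with $\kappa\le\kappa_0$, it is polynomial if $\kappa_0<1/2$ and $2^{\Omega(\sqrt n)}$ if $\kappa_0>1/2$.

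## 4. Stability via Shortest Paths

The exponential instability comes entirely from the choice of the $k$ ranked values. Once these are right, the remaining entries can be repaired with only a logarithmic dependence on the dimension.

**Theorem 4.1 (Square-root law).** *Let $\Lambda=1+\log_2n$. Let $X\in O_k$ have $\varepsilon=\operatorname{err}(X)\le1$, and suppose that some plan in $Q_k(a,b)$ has the same ranked entries as $X$. Then one such plan $\Pi$ satisfies*

$$
\|\Pi-X\|_1\le8\sqrt{\varepsilon\Lambda}.
$$

*The bound is sharp up to a constant, already for $k=1$. For all integers $K\ge1$ and $1\le q\le2^K$, there is an example with $\Lambda=\Theta(K)$ and $\varepsilon=\Theta(1/(Kq^2))$ in which every feasible plan is at distance at least $\sqrt{\varepsilon\Lambda/8}$ from $X$.*

The proof, given in the Appendix, also applies with no ranked cells and a common upper bound on all entries. It thus covers discrete OT with a constant capacity (Korman & McCann, 2015). It preserves integrality as well. So a binary image with $N$ ones that is determined by its line sums differs in $O(\sqrt{\alpha N\Lambda})$ pixels from any image whose line sums have total error $\alpha\le N$. For comparison, van Dalen (2009) obtained a bound of order $\alpha\sqrt N$.

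## 5. Conclusions

A single fixed ranking makes two-way transportation polytopes universal, and $\kappa=1/2$ is the exact point at which this begins. Below it, OT with order constraints is always feasible and can be rounded with polynomial loss. Our hardness results concern problem (1), in which both the marginals and the ranking are enforced exactly. They do not exclude fast methods that allow small violations, although the cost returned by such a method can be far below $f^*$. It remains open whether the factor $R$ in Theorem 3.2(i) is needed, and what the threshold is when ranked cells share rows or columns.

## Appendix A. Proofs

We first give the constructions behind universality and hardness, and then the remaining rounding bounds.

### A.1. Constructions

Let $a,b\in\mathbb R^n$ be positive with equal sums, and put $T=\min_ia_i$. For $\varphi,\psi\in\mathbb R^n$ define

$$
G_{ij}=\varphi_i-\psi_j,\qquad S_\ell=\sum_{i\le\ell}G_{ii},\qquad W=S_n+\sum_{i\ne j}(G_{ij})_+ .
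$$

Call $(a,b)$ *rigid* if $\varphi,\psi$ can be chosen so that

$$
S_\ell\le0\ \ (\ell\in[n]),\qquad W>0,\qquad\varphi^Ta-\psi^Tb=WT. \tag{5}
$$

**Lemma A.1.** *Under (5), every $\Pi\in Q(a,b)$ has $\Pi_{nn}=T$. For $i\ne j$, it has $\Pi_{ij}=T$ if $G_{ij}>0$, and $\Pi_{ij}=0$ if $G_{ij}<0$. For $\ell<n$, it has $\Pi_{\ell\ell}=\Pi_{\ell+1,\ell+1}$ if $S_\ell<0$.*

*Proof.* Put $\tau=\Pi_{nn}$. Since $\tau\le\Pi_{ii}\le a_i$ for all $i$, we have $\tau\le T$. The marginals give $\langle G,\Pi\rangle=WT$. Summing by parts along the diagonal,

$$
\begin{aligned}
0=WT-\langle G,\Pi\rangle={}&W(T-\tau)+\sum_{\ell<n}(-S_\ell)(\Pi_{\ell\ell}-\Pi_{\ell+1,\ell+1})\\
&+\sum_{i\ne j}\big[(G_{ij})_+(\tau-\Pi_{ij})+(-G_{ij})_+\Pi_{ij}\big].
\end{aligned}
$$

Every term is nonnegative, so every term vanishes. ∎

An *addition system* in $y_1,\dots,y_p$ is a nonempty list of equations

$$
y_{w_e}=c_e+\sum_{u\in U_e}y_u\qquad(e=1,2,\dots),
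$$

where $c_e\ge0$ and $U_e$ is a possibly empty multiset. We require every variable to occur on some right-hand side, appending equations $y_v=y_v$ when necessary. The *length* of the system is $\sum_e(1+|U_e|)$.

**Lemma A.2.** *Let $Ay=c$ have size $N$. Its nonnegative solutions extend uniquely to the nonnegative solutions of an addition system of length $O(N)$. Each auxiliary variable is an affine function of $y$ with nonnegative integer coefficients summing to at most $2^N$. The constants $c_e$ are integers at most $2^N$, and vanish if $c=0$. Moreover, all vertices of $\{y\ge0:Ay=c\}$ have coordinates at most $2^N$.*

*Proof.* Introduce the multiples $2y_j,4y_j,\dots$ needed for column $j$ of $A$, using equations of the form $y'=y+y$. For row $i$, introduce a variable $x_i$ and the two equations

$$
x_i=(-c_i)_++\sum_j(A_{ij})_+y_j,\qquad x_i=(c_i)_++\sum_j(-A_{ij})_+y_j .
$$

Expanding the coefficients in binary gives the addition system. The product of $1+|x|$ over all entries $x$ of $(A\mid c)$ is at most $2^N$. This bounds the $\ell_1$ norm of each row and the absolute value of each minor. The bound on vertices follows from Cramer's rule. ∎

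**Lemma A.3.** *Consider an addition system of length $s$, and let $T>0$ satisfy $T\ge c_e$ for all $e$. Put $n=2s+1$. There is a rigid pair $a,b\in[T,2nT]^n$ with $\min_ia_i=T$, and an affine bijection $y\mapsto\Pi(y)$ from the solutions in $[0,T]^p$ onto $Q(a,b)$. Each $y_v$ is a diagonal entry of $\Pi(y)$ minus a constant. If $T$ and the $c_e$ are integers, then $a,b$ are integral and the map is a bijection on integer points.*

*Proof.* **Indices.** Equation $e$ receives two blocks of indices, numbered $2e-1$ and $2e$. Each block has a *head*, labeled $w_e$, and one *leaf* labeled $u$ for each element $u$ of $U_e$. In an odd block, the head has sign $\sigma=+1$ and the leaves have sign $-1$. In an even block the signs are reversed. One more index, the *anchor*, forms block $0$ and has sign $0$.

Sort the indices by label, and within a label by increasing sign. Place the anchor last. With $\beta_i$ denoting the block number of $i$, set

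$$
\varphi_i=4\beta_i+\sigma_i,\qquad\psi_i=4\beta_i-\sigma_i,\qquad\text{so that}\qquad G_{ij}=4(\beta_i-\beta_j)+\sigma_i+\sigma_j .
$$

For $i\ne j$, we have $G_{ij}=0$ exactly when $i$ and $j$ are the head and a leaf of one block, in either order. Also $G_{ii}=2\sigma_i$, and each label carries equally many signs of each kind. Hence $S_\ell<0$ when $\ell$ and $\ell+1$ have the same label, and $S_\ell=0$ otherwise.

**The table.** Define $\Pi(y)$ as follows.

- A diagonal entry with label $v$ equals $(p+1-v)T+y_v$, and the last diagonal entry equals $T$.
- An off-diagonal entry equals $T$ if $G_{ij}>0$, and $0$ if $G_{ij}<0$.
- Both entries joining a head to one of its leaves, labeled $u$, equal $T-y_u$.

In $\Pi(y)-\Pi(0)$, the rows and columns of the leaves and of the anchor sum to zero. Those of a head of equation $e$ sum to $y_{w_e}-\sum_{u\in U_e}y_u$.

Let $\gamma_i=c_e$ at both heads of equation $e$, and $\gamma_i=0$ elsewhere. Define

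$$
a=\Pi(0)\mathbf 1+\gamma,\qquad b=\Pi(0)^T\mathbf 1+\gamma .
$$

Then $\Pi(y)$ has marginals $a,b$ exactly when $y$ solves the system. All marginals lie in $[T,2nT]$, and $a_n=T$.

**Rigidity.** We have $W>0$, because $S_n=0$ and $G_{in}>0$ for $i<n$. Furthermore,

$$
\varphi^Ta-\psi^Tb=\langle G,\Pi(0)\rangle+2\sum_i\sigma_i\gamma_i=WT.
$$

Here the diagonal terms cancel within each label, and the terms in $\gamma$ cancel between the two heads of each equation. So (5) holds.

**The bijection.** If $y\in[0,T]^p$ solves the system, then $\Pi(y)$ has a nonincreasing diagonal ending in $T$, and its other entries lie in $[0,T]$. Thus $\Pi(y)\in Q(a,b)$.

Conversely, let $\Pi\in Q(a,b)$. By Lemma A.1 its diagonal is constant on each label, which defines $y$. The same lemma shows that $\Pi$ agrees with $\Pi(y)$ except possibly on the cells joining heads to their leaves. The row of a leaf contains exactly one such cell, and so does its column. The marginals therefore force $\Pi=\Pi(y)$, and so $y$ solves the system. Every variable labels some leaf, so $0\le T-y_v\le\Pi_{nn}=T$ for all $v$.

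The integrality claims follow from the formula for $\Pi(y)$. ∎

**Proof of Theorem 2.1.** Apply Lemma A.2, and then Lemma A.3 with $T=4^N$. Since $P$ is the convex hull of its vertices, no original or auxiliary variable exceeds $T$ on $P$. ∎

**Proof of Corollary 2.2.** (i) Apply Lemma A.2 to the homogeneous system $Ay-\lambda c=0$, which has size $N+1$. With $L=2N+1$, append

$$
z_0=\lambda,\qquad z_{\ell+1}=z_\ell+z_\ell\quad(0\le\ell<L).
$$

Call this addition system $\Sigma$. The zero vector solves it. If $Ay=c$, $y\ge0$ is unsolvable, then every nonnegative solution of $\Sigma$ has $\lambda=z_L=0$. If it is solvable, take a vertex $y$ and scale $(y,1)$ by $2^{-L}$. This gives a solution of $\Sigma$ in the unit cube with $z_L=1$.

Now append the equation $z_L=1$ and apply Lemma A.3 with $T=1$. The marginals are obtained from the labels and the prefix sums of the block sizes, without writing out the table. This can be done in nearly linear time, or alternatively in logarithmic space. P-completeness follows from that of linear programming (Dobkin et al., 1979).

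(ii) Encode exact cover by the equations $x_i=1$ and $x_i=\sum_{S\ni i}y_S$, one pair for each element $i$, and take $T=1$. Integer plans then correspond bijectively to exact covers. Counting perfect matchings is a special case. Membership in NP and in #P is clear.

(iii) For bounded $P$, the set $Q(a,b)$ constructed in (i) is affinely isomorphic to $P$. Let $M=2\max(\|a\|_\infty,\|b\|_\infty)$ and $n'=nM-\sum_ia_i\ge M$. Add $n'$ rows and $n'$ columns, with no new ranked cells, carrying the following pattern of zeros and ones.

Each new column has a single one among the old rows, with old row $i$ receiving $M-a_i$ ones. Treat the new rows in the same way, using $b$. Fill the new corner with a circulant having $M-1$ ones per line.

Among the plans with all marginals equal to $M$, take the face on which the new entries equal $\Pi_{nn}$ times this pattern. Any new row forces $\Pi_{nn}=1$, so this face is a copy of $Q(a,b)$. ∎

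**Lemma A.4.** *Let $a,b\in[T,2nT]^n$ be rigid with $\min_i a_i=T$, and let $g\ge2$ be an integer. There are marginals of dimension $n+g^2$ whose feasible plans are exactly those of $Q(a,b)$, bordered by fixed entries in $\{0,T\}$. Their total mass is $O((g+n)^2T)$, and*

$$
\kappa\le\frac{(g+2n)^2}{2g^2-g}.
$$

*Proof.* Choose $B\ge g$ larger than all $|\varphi_i|$ and $|\psi_i|$. Append $g^2-g$ *light* indices with $(\varphi,\psi)=(-B-1,B+1)$. After them, append $g$ *heavy* indices with $(\varphi,\psi)=(B,-B)$.

Put $T$ in the new diagonal cells and in the new off-diagonal cells with $G_{ij}>0$. The latter are precisely the new off-diagonal cells involving no light index. Put $0$ in the other new cells, all of which have $G_{ij}<0$. The new marginals are $a,b$, extended by zeros, plus the marginals of this border. Their minimum is still $T$.

Every new partial sum $S_\ell$ is negative, since $g^2-g\ge g$. The value of $W$ increases by at least

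$$
2Bg^2-(2B+2)(g^2-g)=2g(B+1-g)>0.
$$

Both sides of the equation in (5) increase by the inner product of $G$ with the border. The new pair is therefore rigid, and Lemma A.1 fixes every border entry. Removing the border leaves a plan in $Q(a,b)$. Conversely, every plan in $Q(a,b)$ has $\Pi_{nn}=T$, so it remains feasible when bordered.

Each new marginal is at most $(g+2n)T$. The heavy square and the light diagonal together have mass $(2g^2-g)T$. This gives the bound on $\kappa$. The bound on the total mass follows by counting the nonzero border cells. ∎

**Proof of Theorem 2.3(ii).** Apply Lemma A.4 with $g=Cn$, for a sufficiently large integer $C=C(\kappa_0)$. ∎

The next lemma lets one variable control a constant fraction of the mass.

**Lemma A.5.** *Consider an addition system of length $s$ with all $c_e\le1$, which has a solution in the unit cube. Let $z$ be one of its variables, and put $h=2s+1$ and $n=4h$. There are a rigid pair in $[1,2n]^n$ with $\min_ia_i=1$, integral if the $c_e$ are, and costs in $\{0,1\}$, such that after normalization*

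$$
f^*=\eta\,(1-\max z),\qquad\eta\ge1/25.
$$

*The maximum is over solutions in the unit cube. The costs do not depend on the $c_e$. Before normalization, each $c_e$ enters only as a summand in two row sums and two column sums.*

*Proof.* Modify the construction of Lemma A.3, with $T=1$. Add a variable $y_0$, which will not occur on a right-hand side, and the equation

$$
y_0=z+\dots+z\qquad(h-1\text{ terms}).
$$

This adds two blocks of $h$ indices. Add one further block $\mathcal B$ of $h$ indices, all with label $0$ and sign $0$. The total number of indices is $4h$.

Label $0$ comes first, and its diagonal entries are $p+1+y_0$. Off the diagonal of $\mathcal B\times\mathcal B$ we have $G_{ij}=0$, and there we set $\Pi(y)_{ij}=1-y_0/(h-1)$. The row and column sums on $\mathcal B$ then do not depend on $y$. Define $a,b$ as before.

The signs within label $0$ read $-1,0,\dots,0,+1$. So (5) holds as before, and Lemma A.1 makes all diagonal entries of that label equal. The argument of Lemma A.3 shows that every plan agrees with some $\Pi(y)$, except possibly off the diagonal of $\mathcal B\times\mathcal B$. Here $(y_1,\dots,y_p)$ is a solution in the unit cube and $y_0=(h-1)z$. Conversely, every such solution gives a plan $\Pi(y)$.

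Let $D$ be the indicator of the off-diagonal cells of $\mathcal B\times\mathcal B$. The row sums show that a plan costs exactly $h(h-1)(1-z)$. Each marginal is at most $n+p+1\le5h$, so the total mass is at most $20h^2$. Since $h\ge5$, normalization gives $\eta\ge(h-1)/(20h)\ge1/25$. ∎

**Proof of Theorem 3.1.** Apply Lemma A.5 to the system $\Sigma$ above, with $z=z_L$. The zero solution supplies a feasible plan.

To obtain $\kappa\le\kappa_0$, apply Lemma A.4 with $g=Cn$ and give the border cost zero. The total mass remains $O(n^2)$ and the unnormalized gap remains $\Omega(n^2)$. So the normalized gap is a positive constant. ∎

**Proof of Theorem 3.2(iii).** Apply Lemma A.5 to

$$
z_0=c,\qquad z_{\ell+1}=z_\ell+z_\ell\quad(0\le\ell<L),
$$

with $z=z_L$, first for $c=0$ and then for $c=2^{-L}$. The unique solutions have $z=0$ and $z=1$, respectively, which gives the two optimal costs.

Before normalization, $\|a-a'\|_1=\|b-b'\|_1=2^{1-L}$, and both total masses exceed $8$. After normalization, the two distances therefore sum to at most $2^{-L}$.

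An optimal plan for $(a',b')$ lies in $O_n$, has cost zero, and has error at most $2^{-L}$ with respect to $(a,b)$. Its distance from $Q(a,b)$ is at least $1/25$, which bounds $H$ from below. For $\kappa\le\kappa_0$, attach the same border to both instances, as in the previous proof. ∎

### A.2. Bounds

**Proof of Theorem 3.2(ii).** Let $\mathcal L$ be the matrix whose rows are the following linear forms in $\Pi$: the $m+n$ marginals; the differences $\Pi_{ii}-\Pi_{i+1,i+1}$ for $i<k$; the entry $\Pi_{kk}$; and, for each unranked cell, $\Pi_{ij}$ and $\Pi_{kk}-\Pi_{ij}$. It has full column rank.

Expand a minor of $\mathcal L$ along the column of $\Pi_{kk}$, if present. This column has at most $mn+3$ nonzero entries. Then expand along the at most $k-1$ rows of consecutive differences. What remains are minors of a bipartite incidence matrix with signed unit rows attached, which is totally unimodular. So every minor of $\mathcal L$ has absolute value at most $\Delta=2^{k+1}mn$.

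Take $X\in O_k$ and $\Pi^*\in Q_k(a,b)$. By conformal decomposition (Rockafellar, 1969), we can write $\Pi^*-X=\sum_\ell E_\ell$, where each $\mathcal LE_\ell$ has minimal nonempty support in the range of $\mathcal L$, and its nonzero entries have the signs of $\mathcal L(\Pi^*-X)$.

By Cramer's rule, $E_\ell$ is a multiple of an integer matrix with entries bounded by $\Delta$. So if the marginals of $E_\ell$ have total $\ell_1$ norm $\varepsilon_\ell>0$, then $\|E_\ell\|_1\le mn\Delta\,\varepsilon_\ell$. Agreement of signs gives $\sum_\ell\varepsilon_\ell=\operatorname{err}(X)$.

Put $\Pi=X+\sum_{\varepsilon_\ell>0}E_\ell$. It has marginals $a,b$. Each form defining $O_k$ takes a value at $\Pi$ between its values at $X$ and at $\Pi^*$. Hence $\Pi\in Q_k(a,b)$, and $\|\Pi-X\|_1\le mn\Delta\operatorname{err}(X)$. ∎

**Proof of Theorem 4.1.** **Upper bound.** Let $\Pi^*$ be a plan with the same ranked entries as $X$, and put $\tau=X_{kk}$. If $\tau=0$, then $X=\Pi^*$. Otherwise we modify a matrix $Z$, initially $X$, keeping its ranked entries fixed and its other entries in $[0,\tau]$.

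Give row $i$ the supply $a_i-(Z\mathbf 1)_i$, and column $j$ the supply $(Z^T\mathbf 1)_j-b_j$. The total positive supply is $e=\operatorname{err}(Z)/2$, which will only decrease. Each unranked cell gives an arc $i\to j$ of capacity $\tau-Z_{ij}$ and an arc $j\to i$ of capacity $Z_{ij}$. Arcs of capacity zero are omitted. The difference $\Pi^*-Z$ routes all supplies within these capacities.

Suppose $e>0$. Measure distances from the set of nodes with positive supply, and let $L$ be the distance to the nearest node with negative supply. Let $m_\ell$ be the number of rows at distance exactly $\ell$. Let $s_\ell$ be the number of columns at distance at least $\ell$, including unreachable ones. Put $x_\ell=m_\ell+m_{\ell+1}$.

For $\ell<L$, flow $e$ must pass from layer $\ell$ to layer $\ell+1$. Therefore

$$
e\le\tau\,x_\ell\,(s_\ell-s_{\ell+2}). \tag{6}
$$

In particular $s_\ell\ge1$. A cell joining a row at distance $\ell$ to a column at distance at least $\ell+2$ is ranked or saturated, so its value is at least $\tau$. As $\|Z\|_1\le2$, this gives $\sum_\ell m_\ell s_{\ell+2}\le2/\tau$. We obtain

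$$
\sum_\ell x_\ell s_{\ell+3}\le\frac4\tau,\qquad\sum_{\ell<L}\frac{s_\ell-s_{\ell+2}}{s_\ell}\le2\Lambda, \tag{7}
$$

where the second inequality compares the terms of each parity with a harmonic sum.

At most $3\Lambda$ indices $\ell<L$ satisfy $s_{\ell+3}<s_\ell/2$, namely at most $\Lambda$ in each residue class modulo $3$. For every other index, (6) gives

$$
\sqrt{e/\tau}\le\sqrt{2x_\ell s_{\ell+3}}\ \sqrt{(s_\ell-s_{\ell+2})/s_\ell}.
$$

Summing, and applying Cauchy–Schwarz with (7), yields

$$
L\le3\Lambda+4\sqrt{\Lambda/e}.
$$

Now augment repeatedly along shortest paths. This terminates (Edmonds & Karp, 1972) at a feasible plan. An augmentation by $\xi$ lowers $e$ by $\xi$ and moves $Z$ by $L\xi$. The total movement is therefore at most

$$
\int_0^{\varepsilon/2}\big(3\Lambda+4\sqrt{\Lambda/e}\big)\,de\le\tfrac32\varepsilon\Lambda+6\sqrt{\varepsilon\Lambda}.
$$

This proves the bound when $\varepsilon\Lambda\le1$. Otherwise $\|\Pi^*-X\|_1\le3$ suffices.

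**Lower bound.** Put $M=2^K$ and $L=qK$. For $0\le\ell\le L$, take a group $I_\ell$ of $m_\ell=2^{\lfloor\ell/q\rfloor}$ rows and a group $J_\ell$ of $M/m_\ell$ columns. Let $F$ equal $1$ on $I_\ell\times J_{\ell'}$ for $\ell\le\ell'$, and $0$ elsewhere. Use the marginals of $F$, and rank one cell of $I_L\times J_L$.

The row of the ranked cell has sum $1$, so all feasible plans have entries in $[0,1]$. The linear form with coefficient $\ell'-\ell+\frac12$ on $I_\ell\times J_{\ell'}$ is determined by the marginals, and $F$ is its unique maximizer on the unit cube. Hence $F$ is the only feasible plan.

Obtain $X$ from $F$ by setting, for each $\ell<L$, the block $I_\ell\times J_\ell$ to $0$ and the block $I_{\ell+1}\times J_\ell$ to $m_\ell/m_{\ell+1}$. The ranked cell is unchanged, and $X\in O_1$. Only the row sums in $I_0$ and $I_L$ change. Thus $\operatorname{err}(X)=2M$, while $\|X-F\|_1=2ML$.

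The mass of $F$ lies between $Kq^2M/2$ and $4Kq^2M$. After normalization,

$$
\frac1{2Kq^2}\le\varepsilon\le\frac4{Kq^2},\qquad\|X-F\|_1=L\varepsilon\ge\sqrt{\varepsilon K/2}.
$$

Also $\varepsilon\le1$, because the mass is at least $(L+1)M$. Finally, $M\le n\le2qM\le2^{2K+1}$ gives $K\le\Lambda\le4K$, which proves the claim. ∎
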